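\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Diluted analogue neural networks beyond linear load:\\ minimal representations and the breakdown of parameter counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hopfield model with $N$ neurons and $L$ patterns whose entries are Gaussian with probability $\gamma/(2N^\theta)$ and zero otherwise. This network is the marginal of a diluted bipartite spin glass with Gaussian hidden spins. We ask whether that spin glass can be made sparser, and whether the Hebbian couplings determine it. For $0<\theta<1$ and $L\le(1-\epsilon)N^{1+\theta}/\gamma$ we prove that, with high probability, it is the unique representation with the fewest links. Both minimality and reconstruction fail at $L=(1+\epsilon)N^{1+\theta}/\gamma$. For $\theta=1$ and $L\propto N^2$, counting unknowns and equations gives the wrong answer. There we obtain a variational formula for the number of independent parameters in the couplings, which bounds the number of links from below and has a first-order transition when $\gamma$ is large. Finally, for patterns with exactly $k\ge6$ nonzero entries, we find the sharp load for reconstructing all but a vanishing fraction of them. It lies strictly below the counting bound. Throughout, reconstruction uses the exact couplings and unlimited computation.
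\end{abstract}

\section{Introduction}

The statistical mechanics of associative memories \cite{hopfield,AGS} is tied to machine learning by a Gaussian integral: a Hebbian network is the marginal of a two-layer Boltzmann machine whose weights are the patterns \cite{BBSC}. Agliari, Asti, Barra, Burioni and Uguzzoni \cite{source} introduced a network with Gaussian patterns in which only a fraction $\gamma/(2N^\theta)$ of the entries is nonzero. They classified its topologies at linear load $L=\alpha N$, and based its thermodynamics on the equivalence with a bipartite spin glass having one link per nonzero entry.

In this paper we determine how far that equivalence can be improved. One may hope for an equivalent spin glass with fewer links, or for a converse that recovers the spin glass from the network. Without dilution the first hope is justified and the second is not, since a rotation of the patterns can create zeros while preserving every coupling.

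We show that dilution with $0<\theta<1$ reverses both answers. The spin glass of \cite{source} is the unique sparsest one at every linear load, and it remains so up to the sharp threshold $N^{1+\theta}/\gamma$ (Theorem~\ref{th:dilute}). At this load the links are as numerous as the couplings.

For $\theta=1$ the patterns have finite size and such counting breaks down. When $L\propto N^2$, the number of independent parameters in the couplings is given by the minimum of a potential on $[0,1]$, and it is strictly below both the number of links and the number of couplings (Theorem~\ref{th:rank} and Proposition~\ref{pr:crit}). In the variant where each pattern has exactly $k\ge6$ nonzero entries, the same potential gives the sharp threshold for almost complete reconstruction (Theorem~\ref{th:k}). For $k=6$ this is more than ten per cent below the counting bound.

The closest rigorous work is in factor analysis, where our couplings are the off-diagonal part of a covariance matrix. The classical identifiability conditions \cite{AR,BB} require $L<N$. Drton, Grosdos, Portakal and Sturma \cite{DGPS} bound the number of independent parameters for a prescribed set of zeros and show that it can fall below the naive count. The criteria of Sturma, Kranzlm\"uller, Portakal and Drton \cite{SKPD} take the zeros as known and rely on triangular structures among them. In statistical physics, counting bounds appear in the replica analysis of matrix factorization with $L\propto N$ \cite{KKMSZ}; see \cite{BCKO} for the symmetric problem. We know of no published sharp threshold for real sparse patterns with $L\gg N$ and unknown zeros.

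Several tools are borrowed. Flexes and stresses come from rigidity theory \cite{connelly}, and the deletion of one site to pass from local to global uniqueness is modelled on Tanigawa's theorem \cite{tanigawa}. The removal of a small kernel through bounds on supports follows an idea from erasure coding \cite{PSZ}. The cavity argument adapts those of Bordenave, Lelarge and Salez \cite{BLS} and of Linial and Peled \cite{LP}; Peled \cite{peled} recently used local limits to compute rigidity ranks.

The plan is the following. Section 2 defines the model and gives a general lower bound on the number of links. Section 3 treats $0<\theta<1$, Section 4 treats patterns of finite size, and Section 5 derives their reconstruction threshold. Section 6 collects conclusions and outlooks.

\section{The model}

\subsection{Patterns, couplings and equivalent machines}

The patterns $\xi^1,\dots,\xi^L\in\R^N$ are the columns of a matrix $\xi$. Its entries are independent, standard Gaussian with probability
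\[
p=\frac{\gamma}{2N^\theta},\qquad \gamma>0,\quad 0<\theta\le1,
\]
and zero otherwise. We write $S$ for the support of $\xi$, $S_\mu$ for the support of $\xi^\mu$, and $A_i=\{\mu:i\in S_\mu\}$. The couplings are $J_{ij}(\xi)=\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i<j$. We abbreviate ``with probability tending to one as $N\to\infty$'' to w.h.p.

A \emph{machine} is a real matrix $w$ with $N$ rows and any finite number of columns, zero columns being ignored. Its \emph{links} are its nonzero entries. For Ising spins $\sigma_i$, independent standard Gaussians $z_\nu$ and the normalization $D=N^{1-\theta}$ of \cite{source},
\[
\E_z\exp\Big(\sqrt{\beta/D}\sum_{i,\nu}w_i^\nu\sigma_iz_\nu\Big)\ \propto\ \exp\Big(\frac\beta D\sum_{i<j}J_{ij}(w)\sigma_i\sigma_j\Big).
\]
Thus, at any $\beta>0$, the machine $w$ reproduces the Gibbs measure of the network if and only if $J(w)=J(\xi)$. We then call it \emph{equivalent}. Let $\ell(J)$ be the least number of links of an equivalent machine.

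A \emph{rule} is a measurable map from $J$ to a list of $L$ vectors. It \emph{recovers} $\xi^\mu$ if the list contains $\xi^\mu$ or $-\xi^\mu$.

\subsection{Independent parameters and a lower bound on the links}

For $x,y\in\R^N$ put $x\circ y=(x_iy_j+x_jy_i)_{i<j}$. The differential of $J:\R^S\to\R^{\binom N2}$ at a point $X\in\R^S$ is
\[
Z\longmapsto\sum_\mu Z^\mu\circ X^\mu,\qquad Z\in\R^S .
\]
The elements of its kernel are called \emph{flexes}. The vectors orthogonal to its image are called \emph{stresses}. Written as symmetric matrices with zero diagonal, the stresses are the solutions of
\begin{equation}\label{eq:stress}
(\omega X^\mu)_i=0\qquad\text{for all }(i,\mu)\in S .
\end{equation}
For a machine $w$, let $T(w)$ be the image of the differential at $w$, taken on the support of $w$. We put $\Delta=\dim T(\xi)$. The nonzero entries of $\xi$ are almost surely algebraically independent over $\mathbb Q$, and we always assume this. Hence $\Delta$ is the largest rank of the differential on $\R^S$: it is the number of independent parameters in the couplings.

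\begin{lemma}\label{le:links}
Every equivalent machine $w$ satisfies $T(\xi)\subseteq T(w)$. In particular $\ell(J)\ge\Delta$.
\end{lemma}

\begin{proof}
Let $Z\in\R^S$. In characteristic zero a derivation may be prescribed freely on a transcendence basis \cite[Ch.~VIII, \S5]{lang}. So the field generated by the entries of $\xi$ and $w$ has a real-valued derivation $\partial$ with $\partial\xi=Z$. Applying it to $J(\xi)=J(w)$ gives $\sum_\mu Z^\mu\circ\xi^\mu=\sum_\nu\partial w^\nu\circ w^\nu$, and $\partial w$ vanishes wherever $w$ does.
\end{proof}

\begin{lemma}\label{le:miss}
For any rule, almost surely the patterns that are not recovered carry at least $|S|-\Delta$ links.
\end{lemma}

\begin{proof}
Fix $S$. The flexes of $\xi$ form a space of dimension $|S|-\Delta$, so it suffices to show that they vanish on recovered patterns. Suppose that some flex has $Z_i^\mu\ne0$. Then the maps $X\mapsto J$ and $X\mapsto(J,X_i^\mu)$ have ranks $\Delta$ and $\Delta+1$ on an open set of full measure. There we can use local coordinates $(s,X_i^\mu,t)$ in which $J$ depends only on $s$. For each $s$, only finitely many values of $X_i^\mu$ allow pattern $\mu$ to be recovered. By Fubini's theorem this event is null.
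\end{proof}

We use two facts about supports. The first is the K\"onig--Hall formula. Let the nonzero entries of a matrix $X$ be algebraically independent, and let $H(F)$ be the union of the supports of the columns in $F$. The submatrix with rows $V$ and columns $A$ satisfies
\begin{equation}\label{eq:hall}
\dim\ker X_{V,A}=\max_{F\subseteq A}\big(|F|-|H(F)\cap V|\big).
\end{equation}

\begin{lemma}\label{le:exp}
Let the entries of an $N\times L$ matrix be nonzero independently with probability $n/N$, where $\log N\ll n\ll N$ and $L\le N^2$. For each $\delta\in(0,1)$ there is $c>0$ such that w.h.p. $|H(F)|\ge\min\{cn|F|,(1-\delta)N\}$ for all $F$.
\end{lemma}

\begin{proof}
Put $f_0=\lceil (N/n)\log(2/\delta)\rceil$. For $|F|\le f_0$ the variable $|H(F)|$ is binomial, with mean at least $2cn|F|$ for some $c=c(\delta)$. For $|F|=f_0$ its mean is at least $(1-\delta/2)N$. It falls below $1-\delta/2$ times its mean with probability at most $e^{-\delta^2cn|F|/4}$. We take a union bound over the at most $L^{|F|}$ sets of each size, and use monotonicity for larger sets.
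\end{proof}

\section{Patterns of diverging size}

\begin{theorem}\label{th:dilute}
Fix $0<\theta<1$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] If $\limsup L/N^{1+\theta}<1/\gamma$, then w.h.p. every equivalent machine with at most $|S|$ links equals $\xi$ up to the order and signs of the columns. Choosing a sparsest equivalent machine therefore recovers all patterns.
\item[(ii)] If $L/N^{1+\theta}\to\lambda\in(0,\infty)$, then $\ell(J)/\binom N2\to\min\{\gamma\lambda,1\}$ in probability. If $\gamma\lambda>1$, then w.h.p. $\xi$ is not a sparsest machine, and any rule recovers at most a fraction $1/(\gamma\lambda)+o(1)$ of the patterns.
\end{enumerate}
\end{theorem}

\subsection{General strategy}

The main step is the following local statement.

\begin{proposition}\label{pr:flex}
If $p\asymp N^{-\theta}$ with $0<\theta<1$, and $\limsup pL/N<1/2$, then w.h.p. $\xi$ has no nonzero flex.
\end{proposition}

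We evaluate the differential at a very sparse point of a slightly enlarged support. We show that there are few flexes and that their supports are large. Thinning the support back to $S$ then destroys all of them.

Appending patterns can only create flexes, so we may assume $pL/N\to\rho\in(0,1/2)$. Choose $\tau,\epsilon>0$ with $e^\tau\rho=\frac12-2\epsilon$, and put
\[
\eta=\tfrac14\min\{\theta,1-\theta\},\qquad h=N^\eta,\qquad s=\lfloor\epsilon N\rfloor .
\]
Independently, declare each position $(i,\mu)$ an \emph{anchor} with probability $h/N$, \emph{ordinary} with probability $e^\tau(p-h/N)$, and empty otherwise. Let $S^+$ be the set of nonempty positions, with rows $A_i^+$ and columns $S_\mu^+$. Keeping all anchors, and each ordinary position with probability $e^{-\tau}$, produces $S$.

Let $X$ have independent Gaussian entries on the anchors and zeros elsewhere, and let $H_\mu$ be the support of $X^\mu$. Since $X\in\R^S$, it suffices to show that no nonzero flex at $X$ is supported on $S$. Let $\mathcal Z$ and $\Omega$ be the spaces of flexes and stresses at $X$ for the support $S^+$. There are constants $b,c>0$ such that w.h.p. the following hold.
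\begin{enumerate}
\item[(P1)] $|A_i^+|=(\frac12-2\epsilon+o(1))N$ uniformly in $i$, and $h/2\le|H_\mu|\le2h$ for all $\mu$.
\item[(P2)] $|H(F)|\ge\min\{ch|F|,N-s/2\}$ for every set $F$ of patterns.
\item[(P3)] For every $i$ and $\nu$, at most $b$ sites $j\in H_\nu\setminus\{i\}$ satisfy $\{i,j\}\subseteq H_\mu$ for some $\mu\ne\nu$.
\end{enumerate}
The first two follow from Chernoff's bound and Lemma~\ref{le:exp}. For (P3), condition on the columns other than $\nu$. Outside an event of superpolynomially small probability, at most $4Lh^2/N$ sites share an anchor set with $i$. The probability that $H_\nu$ contains $b$ of them is at most $(4Lh^3/N^2)^b=O(N^{-\eta b})$, so $b=\lceil4/\eta\rceil$ suffices.

\subsection{There are few flexes}

\begin{lemma}\label{le:few}
W.h.p. $\dim\mathcal Z=O(N^{2-\eta})$.
\end{lemma}

\begin{proof}
Let $\Omega[V]$ consist of the stresses supported on pairs inside $V$. Call $V$ \emph{rich} if it carries a graph $G$ of minimum degree at least $s$ such that the restriction $\Omega[V]\to\R^G$ is onto.

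The union of two rich sets $V_1,V_2$ is rich. Indeed, take $G_1$ together with the edges of $G_2$ not contained in $V_1$. Prescribe the values on the latter using $\Omega[V_2]$, and then correct those on $G_1$ using $\Omega[V_1]$. So there is a largest rich set $V$.

On (P1) this set is nonempty. We have $\dim\Omega\ge\binom N2-|S^+|>sN$, so a maximizer $W$ of $\dim\Omega[W]-s|W|$ is nonempty. For $I\subseteq W$, the coordinates indexed by pairs meeting $I$ have rank $\dim\Omega[W]-\dim\Omega[W\setminus I]\ge s|I|$ on $\Omega[W]$. Rado's theorem \cite{rado} says that finitely many finite families of vectors have independent representatives if any $m$ of the families together have rank at least $m$. Apply it to the coordinates at each site, repeated $s$ times. The selected pairs show that $W$ is rich.

\emph{The rows in $V$.} Fix $\mu$, and define $\Omega^\mu\supseteq\Omega$ by dropping the equations (\ref{eq:stress}) of pattern $\mu$. Its largest rich set $V^\mu$ contains $V$. This set and its graph $G^\mu$ depend only on the other columns, on which we condition.

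For $i\in V^\mu$ define the functional $f_i(\omega)=(\omega X^\mu)_i$ on $\Omega^\mu[V^\mu]$. Pairing the equation $\sum_\nu Z^\nu\circ X^\nu=0$ with $\omega$ shows that every flex satisfies
\[
\sum_{i\in S_\mu^+\cap V^\mu}Z_i^\mu f_i=0 .
\]
Let $n_\mu$ be the dimension of the space of linear relations among the $f_i$ in this sum. The restriction of $\mathcal Z$ to the rows in $V$ has dimension at most $\sum_\mu n_\mu$.

Except with probability $N(1-h/N)^s=o(1/N)$, every vertex of $G^\mu$ has a neighbour in $H_\mu$. In that case, for every $I\subseteq V^\mu$, some $j\in H_\mu$ has at least $|I|/|H_\mu|$ neighbours in $I$. If $X^\mu$ were the coordinate vector $e_j$, the functionals of these neighbours would be the independent coordinates $\omega_{ij}$. The rank at a Gaussian point of $\R^{H_\mu}$ is almost surely no smaller. Hence
\begin{equation}\label{eq:rankf}
\operatorname{rank}(f_i:i\in I)\ge|I|/|H_\mu|\qquad\text{for all }I\subseteq V^\mu .
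\end{equation}
Given $X^\mu$, the set $O$ of ordinary positions of column $\mu$ in $V^\mu$ contains each non-anchor site of $V^\mu$ independently with probability $O(p)$. By (\ref{eq:rankf}), the span of $(f_j)_{j\in O}$ contains at most $|H_\mu||O|$ of the $f_i$. Also
\[
n_\mu\le|H_\mu|+\#\{i\in O:f_i\in\operatorname{span}(f_j:j\in O\setminus\{i\})\}.
\]
Since the event $i\in O$ is independent of $O\setminus\{i\}$, we get $\E n_\mu=O(h+hp^2N)$. Thus $\E\sum_\mu n_\mu=O(N^{2-3\eta})$, and w.h.p. $\sum_\mu n_\mu\le N^{2-\eta}$.

\emph{The other rows.} Take $i\in V$. The vectors $\omega e_i$, $\omega\in\Omega[V]$, span at least $s$ dimensions of $\R^V$ and are orthogonal to $X^\mu$ for $\mu\in A_i^+$. So $X_{V,A_i^+}$ has rank at most $|V|-s$. By (\ref{eq:hall}), some $F\subseteq A_i^+$ satisfies
\[
|A_i^+|-|F|+|H(F)\cap V|\le|V|-s .
\]
Then $H(F)$ misses at least $s$ sites, so (P2) gives $|F|\le N/(ch)$. Consequently $|V|\ge|A_i^+|+s-o(N)$.

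Now let $j\notin V$. By (P1) and (P2), any $F\subseteq A_j^+$ with $|F|>N/(ch)$ has $|H(F)\cap V|\ge|V|-s/2\ge|F|$. Hence $\dim\ker X_{V,A_j^+}\le N/(ch)$. If a flex vanishes on the rows in $V$, the equations for the pairs joining $j$ to $V$ put its $j$-th row in this kernel. Such flexes therefore span at most $N^2/(ch)$ dimensions.
\end{proof}

\subsection{Thinning removes all flexes}

\begin{lemma}\label{le:spread}
W.h.p. the support of every $m$-dimensional subspace of $\mathcal Z$ contains at least $m\log^2N$ ordinary positions.
\end{lemma}

\begin{proof}
Assume (P1)--(P3) and the bound of Lemma~\ref{le:few}. Let $C$ be the union of the supports of the elements of the subspace, and let $C_i$ be its $i$-th row.

\emph{We first show that $|C|\ge2m\log^2N$.} Suppose not, so that $t=\sqrt{|C|}\le N^{1-\eta/3}$. The set $I$ of rows with $|C_i|>t$ has at most $t$ elements. For each $i\notin I$, Hall's theorem and (P2) give disjoint subsets of the $H_\mu$, $\mu\in C_i$, each of size $\lceil\log^5N\rceil$.

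Choose a set $W$ of sites at random with density $\log^{-3}N$. With positive probability $W$ meets all these subsets and $\sum_{j\in W}|C_j|\le2|C|/\log^3N$. Fix such a set. For $i\notin I$ the matrix $X_{W,C_i}$ is injective, by (\ref{eq:hall}). So an element of the subspace that vanishes on the rows in $W$ vanishes on every row outside $I$.

Each remaining row $i\in I$ then lies in $\ker X_{I^c,C_i}$. If $F\subseteq C_i$ and $|F|>|H(F)|-|I|$, then (P2) and $|F|\le N/2$ force $|F|<|I|/(ch-1)$. This bounds the dimension of the kernel. Altogether
\[
m\le\frac{2|C|}{\log^3N}+\frac{|C|}{ch-1},
\]
which contradicts our supposition.

\emph{We next show that at least half of $C$ is ordinary.} Take $Z$ in the subspace with support exactly $C$. For a pattern $\mu$ and $i\in H_\mu$, put $v_i=Z_i^\mu/X_i^\mu$. The pattern contributes $X_i^\mu X_j^\mu(v_i+v_j)$ to the equation of a pair $\{i,j\}\subseteq H_\mu$.

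Call an anchor $(i,\mu)\in C$ \emph{good} if $v_j=-v_i$ for at most half of the $j\in H_\mu$. If one is not good, then the sites with the opposite value form a majority of $H_\mu$ and are all good. So at least half of the anchors in $C$ are good.

By (P1) and (P3), a good anchor $(i,\mu)$ belongs to at least $h/4-1-b$ pairs $\{i,j\}\subseteq H_\mu$ that have $v_i+v_j\neq0$ and lie in no other anchor set. Each pair arises at most twice in this way. Its equation must contain another nonzero term, which up to exchanging $i$ and $j$ is $Z_i^\nu X_j^\nu$ with $\nu\ne\mu$. Then $j\in H_\nu$, so $(i,\nu)\in C$ is ordinary. By (P3), one ordinary position serves at most $b$ pairs. Since $h\to\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:flex}]
Condition on $X$ and $S^+$ satisfying Lemma~\ref{le:spread}. Delete each ordinary position at an independent exponential time of rate one. Let $m(t)$ be the dimension of the space of flexes vanishing on the positions deleted by time $t$. It drops by one at rate at least $m(t)\log^2N$. Hence $\E\,m(\tau)\le N^2e^{-\tau\log^2N}\to0$, and the support at time $\tau$ is $S$.
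\end{proof}

\subsection{Uniqueness of the sparsest machine}

\begin{proof}[Proof of Theorem~\ref{th:dilute}]
(i) Choose $\epsilon>0$ with $\limsup pL/N<\frac12-\epsilon$. By Proposition~\ref{pr:flex}, Chernoff's bound, Lemma~\ref{le:exp} and (\ref{eq:hall}), there is $c>0$ such that w.h.p.:
\begin{enumerate}
\item[(a)] $\xi$ has no nonzero flex, $|A_i|\le(\frac12-\epsilon)N$ for all $i$, and $|S_\mu\cap S_\nu|\le cpN$ for $\mu\ne\nu$;
\item[(b)] any set of at most $(1-2\epsilon)N$ patterns stays independent after at most $cpN$ rows are deleted.
\end{enumerate}
We claim that w.h.p., for all $i$ and $y$,
\begin{equation}\label{eq:star}
e_i\circ y\in T(\xi)\quad\Longrightarrow\quad y\in\operatorname{span}(\xi^\mu:\mu\in A_i)+\R e_i .
\end{equation}
Split the sites into a bounded number of fixed groups of size at most $\epsilon N$. For each group $I$, Proposition~\ref{pr:flex} and Lemma~\ref{le:exp} apply to the network on $I^c$. So w.h.p. that network has no nonzero flex, and $\xi_{I^c,A_j}$ is injective for every $j$. Suppose that $\sum_\mu Z^\mu\circ\xi^\mu=e_i\circ y$ with $i\in I$. The pairs inside $I^c$ show that $Z$ vanishes on those rows. The pairs joining $j\in I\setminus\{i\}$ to $I^c$ then show that row $j$ vanishes. Only row $i$ is left, which proves (\ref{eq:star}).

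Let $w$ be equivalent, with at most $|S|=\Delta$ links. By Lemma~\ref{le:links} it is a sparsest machine and $T(w)=T(\xi)$. Let $y$ be one of its columns, with support $Q$. We have $|Q|\ge2$, since a column with one link could be removed.

For each $i\in Q$ we have $e_i\circ y\in T(w)$, so (\ref{eq:star}) gives an expansion of $y$. Compare the expansions for two sites $i,j\in Q$, using (b) for $A_i\cup A_j$ with rows $i,j$ deleted. They must coincide and involve neither $e_i$ nor $e_j$. Thus
\[
y=\sum_{\mu\in F}c_\mu\xi^\mu,\qquad c_\mu\ne0,\qquad Q\subseteq\bigcap_{\mu\in F}S_\mu .
\]
If $|F|\ge2$, then $|Q|\le cpN$, and the vanishing of $y$ outside $Q$ contradicts (b). So every column of $w$ is a multiple of a single pattern.

Let $t_\mu$ be the sum of the squared multipliers of $\xi^\mu$ among these columns. The equality $J(w)=J(\xi)$ says that $((t_\mu-1)\xi^\mu)_\mu$ is a flex, so $t_\mu=1$ for all $\mu$. Every pattern therefore occurs, and the number of links allows it to occur only once.

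(ii) We have $|S|/\binom N2\to\gamma\lambda$. A triangular factorization of $\xi\xi^{\mathsf T}$ gives $\ell(J)\le\min\{|S|,N(N+1)/2\}$. For the lower bound, apply Proposition~\ref{pr:flex} to the first $\lfloor(1-\epsilon)\min\{\lambda,1/\gamma\}N^{1+\theta}\rfloor$ patterns. Their number of links is at most $\Delta\le\ell(J)$, and $\epsilon$ is arbitrary. The last assertion follows from Lemma~\ref{le:miss}, because $\Delta\le\binom N2$ and w.h.p. every pattern has $(1+o(1))pN$ links.
\end{proof}

\section{Patterns of finite size}

\subsection{The variational formula}

We now let $L/N^2\to\lambda\in(0,\infty)$ and treat two ensembles together. The first is the model with $\theta=1$, where the size of a pattern tends to a Poisson variable $K$ of mean $\gamma/2$. In the second, the \emph{fixed-size ensemble}, the supports are independent uniform $k$-subsets with $k\ge2$, and $K=k$. The nonzero entries are again independent standard Gaussians, so Lemmas~\ref{le:links} and~\ref{le:miss} apply.

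We also allow dilution of the couplings, which will serve as a probe in Section 5. Retain each pair independently with probability $q\in(0,1]$. Let $\Delta_q$ be the dimension of the projection of $T(\xi)$ on the retained pairs, so that $\Delta_1=\Delta$.

For a graph $G$, let $r(G)$ be its number of vertices minus its number of bipartite components, isolated vertices included. With $G(K,x)$ the Erd\H os--R\'enyi graph, define
\[
\psi(x)=2\lambda\,\E\,r(G(K,x)),\qquad U_q(x)=q-x+x\log\frac xq+\psi(x).
\]

\begin{theorem}\label{th:rank}
In both ensembles, if $L/N^2\to\lambda$, then
\[
\Delta_q\Big/\binom N2\longrightarrow\min_{0\le x\le q}U_q(x)\qquad\text{in probability.}
\]
In particular, w.h.p. every equivalent machine has at least $(\min U_1-o(1))\binom N2$ links.
\end{theorem}

Since $U_q'(0+)=-\infty$ and $U_q'(q)=\psi'(q)\ge0$, every minimizer solves the self-consistency equation
\begin{equation}\label{eq:self}
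x=q\,e^{-\psi'(x)} .
\end{equation}

\subsection{The cavity recursion}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
Removing a pattern changes $\Delta_q$ by at most its size, and removing a pair changes it by at most one. The Efron--Stein inequality gives $\operatorname{Var}\Delta_q=O(N^2)$, so it suffices to compute the mean.

\emph{Local structure.} For a pair $e=\{i,j\}\subseteq S_\mu$ put $\phi_e=\xi_j^\mu e_i+\xi_i^\mu e_j$. The equations (\ref{eq:stress}) of pattern $\mu$ read $\sum_{e\subseteq S_\mu}\omega_e\phi_e=0$. After rescaling coordinates, $\phi_e$ is proportional to $e_i+e_j$. Hence the vectors indexed by the edges of a graph $G$ on $S_\mu$ have rank $r(G)$.

Join each pattern to the pairs in its support, and explore this incidence graph from a fixed pair. The number of new patterns containing a given pair is asymptotically Poisson with mean $\kappa=\lambda\E[K(K-1)]$. Their size law is that of $K$ biased by $K(K-1)$. Their other sites are w.h.p. new, because the probability that an unexplored pattern contains three given sites is $O(L/N^3)$. So neighbourhoods of bounded depth, with their Gaussian entries, converge in total variation to those of a Galton--Watson tree. Seen from a fixed pattern, the limit has an independent copy of this tree at each of its pairs.

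\emph{The recursion.} Consider only stresses supported on retained pairs. The diagonal entry at $e$ of the orthogonal projection on this space is
\[
\Big(\min\Big\{\sum_f\omega_f^2:\ \omega\text{ such a stress},\ \omega_e=1\Big\}\Big)^{-1},
\]
with $\min\emptyset=\infty$. Let $u_e^{(n)}$ be the same quantity when only the equations of the first $n$ generations of patterns around $e$ are imposed. It decreases with $n$ and bounds the diagonal entry from above. Taking the trace,
\begin{equation}\label{eq:trace}
\Delta_q\ge\#\{\text{retained pairs}\}-\sum_eu_e^{(n)} .
\end{equation}
On the tree, minimizing over each subtree in turn gives
\begin{equation}\label{eq:rec}
u_e=\frac{\chi_e}{1+\sum_\mu y_\mu},\qquad
y_\mu=\min\Big\{\sum_{f\ne e}\frac{\omega_f^2}{u_f}:\ \phi_e+\sum_{f\ne e}\omega_f\phi_f=0\Big\}.
\end{equation}
Here $\chi_e$ indicates that $e$ is retained, $\mu$ runs over the patterns below $e$, and $f$ runs over the pairs of $\mu$. The value $u_f$ is computed in the subtree below $f$, and $u_f=0$ forces $\omega_f=0$.

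Let $\mathcal F$ be the resulting map on probability laws on $[0,1]$. It is increasing for the stochastic order, and $u^{(n)}$ has law $\mathcal F^n\mathrm{Ber}(q)$. By compactness of the minimizers, (\ref{eq:rec}) is continuous along decreasing limits of the $u_f$. So the law of $u^*=\lim_nu^{(n)}$ is a fixed point of $\mathcal F$.

\emph{The mean of $u^*$.} Let the inputs of (\ref{eq:rec}) be independent copies of a variable $u$ with $\PP(u>0)=x$, and let $u'$ be the output. We have $y_\mu=\infty$ exactly when $\phi_e$ is outside the span of the $\phi_f$ with $u_f>0$. Differentiating the expected rank gives $\kappa\,\PP(y=\infty)=\psi'(x)$. Therefore $\PP(u'>0)=qe^{-\psi'(x)}$, and $x_*=\PP(u^*>0)$ solves (\ref{eq:self}).

Now attach an independent copy $u_e$ of $u$ to every pair of one pattern. Let $G=\{e:u_e>0\}$, and compute $y_e$ from the other pairs as in (\ref{eq:rec}). In the coordinates $\omega_e/\sqrt{u_e}$, $e\in G$, the projection on the solutions of $\sum_{e\in G}\omega_e\phi_e=0$ has diagonal entries $1/(1+u_ey_e)$ and trace $|G|-r(G)$. Hence
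\[
\sum_{e\in G}\frac{u_ey_e}{1+u_ey_e}=r(G),
\]
where the terms with $y_e=\infty$ equal one. Averaging and subtracting those terms gives, with $u$ independent of $y$,
\begin{equation}\label{eq:lev}
\kappa\,\E\Big[\frac{uy}{1+uy};\,y<\infty\Big]=\psi(x)-x\psi'(x).
\end{equation}
Suppose that $x$ solves (\ref{eq:self}) and that $u'$ is stochastically at most $u$. On $\{u'>0\}$ write $1-u'=\sum_\mu y_\mu u'$. Singling out one term of this Poisson sum gives, with $u'$ independent of $y$,
\begin{equation}\label{eq:mean}
\E u'=x-\kappa\,\E\Big[\frac{u'y}{1+u'y};\,y<\infty\Big]\ge x-\psi(x)+x\psi'(x)=q-U_q(x).
\end{equation}
Equality holds when $u$ and $u'$ have the same law. Thus $\E u^*=q-U_q(x_*)$.

Let $x$ be a global minimizer of $U_q$. By (\ref{eq:self}), each law $\mathcal F^n\mathrm{Ber}(x)$ gives mass $x$ to $(0,1]$. In particular $\mathcal F\mathrm{Ber}(x)$ is stochastically at most $\mathrm{Ber}(x)$, so these laws decrease with $n$. By (\ref{eq:mean}), their means are at least $q-U_q(x)$. They are dominated by $\mathcal F^n\mathrm{Ber}(q)$, so $\E u^*\ge q-U_q(x)$. Hence $U_q(x_*)=\min U_q$, and (\ref{eq:trace}) gives
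\[
\liminf\ \E\Delta_q\Big/\binom N2\ge q-\E u^*=\min U_q .
\]

\emph{The upper bound.} For any set $\Gamma$ of retained pairs, projecting on $\Gamma$ shows that
\begin{equation}\label{eq:upper}
\Delta_q\le\#\{\text{retained pairs}\}-|\Gamma|+\sum_\mu r(\Gamma[S_\mu]).
\end{equation}
Take $\Gamma=\{e:u_e^{(n)}>\zeta\}$, and let $N\to\infty$, then $n\to\infty$, then $\zeta\downarrow0$. The expected density of $\Gamma$ tends to $x_*$.

In the tree seen from a pattern, let $u_e$ be the independent copies of $u^*$ supplied by the subtrees. Then $G=\{e:u_e>0\}$ has the law of $G(K,x_*)$. Imposing the equations of the root pattern changes $u_e$ to $u_e/(1+u_ey_e)$. So the limit of $\Gamma[S_\mu]$ is $G$ without the edges having $y_e=\infty$.

The vector of each such edge is outside the span of all the others, so the rank drops by the number of these edges. That number has mean $x_*\psi'(x_*)/(2\lambda)$. The expected right side of (\ref{eq:upper}), divided by $\binom N2$, therefore tends to
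\[
q-x_*+\psi(x_*)-x_*\psi'(x_*)=U_q(x_*).\qedhere
\]
\end{proof}

\subsection{Critical behavior}

\begin{proposition}\label{pr:crit}
Let $\theta=1$. For all $\gamma,\lambda>0$ we have $\min U_1<\min\{\gamma\lambda,1\}$. As a function of $\lambda>0$, $\min U_1$ is analytic if $\gamma\le2$, the range considered in \cite{source}. For all sufficiently large $\gamma$ its derivative has a jump.
\end{proposition}

\begin{proof}
We have $U_1(0)=1$, $U_1'(0+)=-\infty$ and $U_1(1)\le\gamma\lambda$. Also $U_1'(1)=\psi'(1)>0$, because patterns of size two occur. This gives the strict inequality.

Let $\gamma\le2$ and $g=\psi'/\kappa$. The biased size is $K+2$, so $g(x)$ is the probability that a given edge raises the rank when each of the other $K(K+3)/2$ edges is present with probability $x$. This always happens if $K\le1$. Hence
\[
g\ge2/e,\qquad|g'|\le\E[K(K+3)/2;\,K\ge2]\le5/2-2/e<2 .
\]
At a solution of (\ref{eq:self}) we get $xU_1''(x)=1+x\log(1/x)g'(x)/g(x)>0$, since $x\log(1/x)\le1/e$. So the solution is unique and nondegenerate, and the implicit function theorem gives analyticity.

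For large $\gamma$ we have $\psi(1/2)\ge0.85\,\psi(1)$, because $G(K,1/2)$ is connected and non-bipartite with probability tending to one. As $\frac12-\frac12\log2>0.15$, it follows that
\[
U_1(1/2)>0.15\,U_1(0)+0.85\,U_1(1).
\]
So $1/2$ is never a minimizer. The minimizers exceed $1/2$ for small $\lambda$ and lie below it for large $\lambda$. By continuity, some $\lambda$ has a minimizer on each side. Since $\psi$ is strictly increasing, these give two supporting lines of different slopes to the concave function $\lambda\mapsto\min U_1$.
\end{proof}

\section{The reconstruction threshold at fixed pattern size}

At $\theta=1$ a positive fraction of the patterns has one or two nonzero entries, and these cannot be recovered. The fixed-size ensemble removes this obstruction. Counting $kL$ unknowns against $\binom N2$ equations would then put the threshold at $\lambda=1/(2k)$. Let $B_k(x)$ be the expected number of bipartite components of $G(k,x)$, so that $\psi=2\lambda(k-B_k)$, and define
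\[
\lambda_k=\frac12\inf_{0\le x<1}\frac{1-x+x\log x}{B_k(x)} .
\]

\begin{theorem}\label{th:k}
Consider the fixed-size ensemble with $k\ge6$ and $L/N^2\to\lambda\in(0,\infty)$. We have $0<\lambda_k<1/(2k)$. If $\lambda<\lambda_k$, some rule w.h.p. recovers all but $o(L)$ patterns. If $\lambda>\lambda_k$, there is $\delta>0$ such that every rule w.h.p. misses at least $\delta L$ patterns.
\end{theorem}

For example, $B_6(0.1)\ge6-15\cdot0.1$ gives $12\lambda_6<0.9$.

\begin{proof}
A bipartite component with $m$ vertices requires at least $m(k-m)+\binom m2-\lfloor m^2/4\rfloor$ missing edges. For $k\ge6$ and $2\le m\le k$ this number is at least $k$. The polynomial $B_k$ therefore satisfies
\begin{equation}\label{eq:Bk}
B_k(1-\varepsilon)=k\varepsilon^{k-1}+O(\varepsilon^k).
\end{equation}
So the ratio defining $\lambda_k$ diverges as $x\to1$, and $\lambda_k>0$. At $x=0$ the ratio equals $1/k$ and has slope $-\infty$, so $\lambda_k<1/(2k)$.

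If $\lambda>\lambda_k$, then $\min U_1<U_1(1)=2\lambda k$. By Theorem~\ref{th:rank}, $|S|-\Delta$ is of order $N^2$, and Lemma~\ref{le:miss} gives the last assertion.

Let $\lambda<\lambda_k$, so that $x=1$ is the only minimizer of $U_1$. Draw $\xi'$ from the conditional law of $\xi$ given $J$. It has the same law and the same couplings as $\xi$. Lemma~\ref{le:links}, used in both directions, gives $T(\xi')=T(\xi)=:T$. We show that the expected number of patterns missed by the list $\xi'$ is $o(L)$. Fixing the auxiliary randomness of the draw then gives a rule.

\emph{Directions.} For $i\in S_\mu$, call $e_i\circ\xi^\mu\in T$ a \emph{star} of $\xi$. Its support consists of $k-1$ pairs and determines $i$ and $S_\mu$. Since $L^2/\binom Nk\to0$, w.h.p. the pattern supports within each machine are distinct. Let $M$ be the number of stars of $\xi'$ not proportional to a star of $\xi$. Together with the stars of $\xi$ they form a family of $kL+M$ vectors. W.h.p. each support carries either one of them or two independent ones.

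Hide each pair independently with probability $\varepsilon=1-q$. The vectors of $T$ supported on hidden pairs form a space of dimension $\Delta_1-\Delta_q$. Among the stars of our family with hidden support, discard those that overlap another such star with a different support. The remaining ones are independent.

The number of stars of either machine through a given pair has bounded second moment. So the expected number of overlapping couples of stars is $O(N^2)$. A couple with different supports is hidden with probability at most $\varepsilon^k$. Hence
\begin{equation}\label{eq:hide}
\E(\Delta_1-\Delta_q)\ge(kL+\E M)\varepsilon^{k-1}-O(N^2\varepsilon^k)-o(N^2).
\end{equation}

For an upper bound, let $x_q$ minimize $U_q$. By continuity, $x_q\to1$ as $q\to1$. From (\ref{eq:Bk}) we have $\psi'(x)=O((1-x)^{k-2})$, so (\ref{eq:self}) gives $1-x_q\sim\varepsilon$. Since $U_q\ge\psi$, Theorem~\ref{th:rank} yields
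\[
\lim_{N\to\infty}\frac{\E(\Delta_1-\Delta_q)}{N^2}\le\lambda B_k(x_q)\sim\lambda k\,\varepsilon^{k-1}\qquad(\varepsilon\to0).
\]
Comparing with (\ref{eq:hide}) and letting $\varepsilon\to0$, we obtain $\E M=o(N^2)$.

If all stars of a column of $\xi'$ are proportional to stars of $\xi$, that column equals $c_\mu\xi^\mu$ for the pattern $\mu$ with the same support. So w.h.p. all but $o(L)$ columns of the two machines are matched in this way. Because their couplings agree,
\begin{equation}\label{eq:scale}
\sum_{\mu\text{ matched}}(c_\mu^2-1)\,\xi^\mu\circ\xi^\mu\quad\text{is supported on }o(N^2)\text{ pairs.}
\end{equation}

\emph{Scales.} We claim that for each $\delta>0$ there is $\delta'>0$ with the following property. W.h.p., every combination $\sum_\mu t_\mu\,\xi^\mu\circ\xi^\mu$ with at least $\delta L$ nonzero coefficients has more than $\delta'N^2$ nonzero entries. With (\ref{eq:scale}), this gives $c_\mu=\pm1$ for all but $o(L)$ patterns and completes the proof.

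Choose $\lambda'\in(\lambda,\lambda_k)$. Generate $L'=\lfloor\lambda'N^2\rfloor$ patterns, and obtain $\xi$ by keeping a uniform subset of $L$ of them. By Theorem~\ref{th:rank}, the flexes of the larger machine w.h.p. span $o(N^2)$ dimensions. Condition on such a machine.

For a set $E$ of at most $\delta'N^2$ pairs, consider the coefficient vectors $t\in\R^{L'}$ whose combination is supported in $E$. They form a space of dimension at most $2\delta'N^2$. The subspace vanishing on the discarded patterns is already cut out by at most $2\delta'N^2$ of those coordinates. Its support is determined by these coordinates and by $E$. It is therefore one of $\exp(O(\delta'\log(1/\delta'))N^2)$ sets fixed before the subset is drawn.

This support contains only kept patterns, and a given set of size at least $\delta L$ is entirely kept with probability at most $(L/L')^{\delta L}$. For small $\delta'$ a union bound proves the claim.
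\end{proof}

\section{Conclusions and outlooks}

For $0<\theta<1$ the bipartite spin glass of \cite{source} is optimal: w.h.p. no equivalent machine saves even one link, and no other machine matches its number of links. This holds far beyond linear load and stops at $L\simeq N^{1+\theta}/\gamma$. For patterns of finite size, the comparison of links with couplings must be replaced by the minimization of $U_1$. At fixed size $k\ge6$, almost complete reconstruction is lost at $L\simeq\lambda_kN^2$, while the couplings still outnumber the links.

These thresholds measure the information held in the exact couplings. They do not assert retrieval by the neural dynamics, tolerance to synaptic noise, or an efficient algorithm. Two questions also remain at $\theta=1$: the asymptotic value of $\ell(J)$, for which Theorem~\ref{th:rank} gives a lower bound, and the largest fraction of patterns that a rule can recover.

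\end{document}
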